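# Bonferroni approximations of doubly logarithmic order for Markovian joint chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The optimized Bonferroni approximation of a joint chance constraint with $I$ inequalities uses the distribution of the data of one inequality at a time. We study the ambiguity set in which the data of any $k$ inequalities have the same joint distribution as under a reference model. For a general reference model, $k$ must be at least of order $\sqrt I$ before the worst-case violation probability is within a constant factor of the nominal one. We prove that if the reference model is a Markov chain, then $k=O(\log^3(\log I/\delta))$ gives a factor $1+\delta$. No assumption is made on the transition kernels, the dimension of the state or the risk level, and the other members of the ambiguity set need not be Markov. Under the same hypothesis, bivariate marginals give a factor $O(\log^2 I)$, and a factor of order $\log I$ can occur. For Markov random fields, our bound on the order is multiplied by the pathwidth plus one, and linear growth in the pathwidth is necessary. Consequently, a minor-closed family of graphs admits an order polynomial in $\log\log I$ if and only if it omits some forest.

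**Mathematics Subject Classification** 90C15 · 90C47 · 60E15 · 60J05

## 1 Introduction

### 1.1 Setting

Consider a decision $x\in\mathbb R^n$ and $I\ge2$ uncertain inequalities $a_i(x)^\top\xi_i\le b_i(x)$, $i\in[I]:=\{1,\dots,I\}$, where $a_i$ and $b_i$ are affine. Each *block* $\xi_i$ is a subvector of a random vector $\xi\in\mathbb R^m$, and blocks may overlap. The violation events are
$$V_i(x):=\{a_i(x)^\top\xi_i>b_i(x)\},\qquad V(x):=\bigcup_{i\in[I]}V_i(x).$$
For a reference distribution $\mathbb P$ and a risk level $\epsilon\in(0,1)$, the nominal joint chance constraint defines the set
$$Z^0(\epsilon):=\{x:\mathbb P(V(x))\le\epsilon\}.$$

Suppose that we trust $\mathbb P$ only on $k$ blocks at a time. Writing $\xi_S:=(\xi_i)_{i\in S}$, we obtain the ambiguity set
$$\mathcal P_k:=\{\mathbb Q:\ \xi_S\text{ has the same law under }\mathbb Q\text{ and }\mathbb P\text{ whenever }|S|\le k\}$$
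and the distributionally robust feasible region
$$Z^k(\epsilon):=\Big\{x:\sup_{\mathbb Q\in\mathcal P_k}\mathbb Q(V(x))\le\epsilon\Big\}.$$
For $k=1$ the supremum can be $I$ times $\mathbb P(V(x))$, while for $k=I$ the two are equal. We ask how large the *order* $k$ must be for this gap to nearly close.

Our main assumption is the following.

**(A1)** Under $\mathbb P$, the sequence $\xi_1,\dots,\xi_I$ is a Markov chain, not necessarily homogeneous in time.

This is the usual situation when a system driven by independent disturbances must remain safe over $I$ periods. The assumption concerns $\mathbb P$ only. Other members of $\mathcal P_k$ may have long memory.

### 1.2 Related literature

Nemirovski and Shapiro [14] raised the question of optimizing the individual risk levels in the Bonferroni approximation. Such risk allocation is widely used in stochastic control [1,15]. Xie, Ahmed and Jiang [19] proved that the optimized approximation is exact for separable ambiguity sets, which include $\mathcal P_1$ when the blocks are disjoint. They proposed richer marginal information and other bounding schemes as topics for further work. These two questions are our starting point.

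Classical bounding schemes use the probabilities of intersections of at most $k$ violation events. The best such bound is the value of Hailperin's linear program [8], and Hunter's spanning tree bound [9] is the standard explicit choice for $k=2$. Ramachandra and Natarajan [17] obtained the tight upper bound for pairwise independent events. Linial and Nisan [13] showed that, for $k=O(\sqrt I)$, this information can leave the probability of the union undetermined by a factor of order $I/k^2$. Taking the blocks to be indicators shows that the same obstruction applies to $\mathcal P_k$ for a general $\mathbb P$.

Smaller orders suffice for special reference models. For independent blocks, order $O(\log(1/\delta))$ gives additive error $\delta$ [7]. Bazzi [2] proved that $O(\log^2(I/\delta))$-wise independence determines, up to $\delta$, the probability that uniform bits satisfy $I$ clauses. Related results cover other simple sources [5], and moment matching for intersections of halfspaces [11]. For Markov chains, Benjamini, Pemantle and Peres [3] showed that the second moment *lower* bound on a hitting probability is sharp within a factor of two. A safe approximation needs an *upper* bound, and we know of no earlier upper bound of doubly logarithmic order for general chains.

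The proofs borrow three ideas. Section 3 uses the dyadic chaining of the Rademacher–Menshov inequality [10]. The expansion in Section 4 combines Lévy's midpoint construction with an Efron–Stein decomposition [6], and its tail estimate plays the role of Fourier concentration in [12]. Squaring an approximation to obtain a one-sided bound goes back to Selberg's sieve and is central in [2].

### 1.3 Contributions

1. Under (A1), bivariate marginals bound the worst-case violation probability by $O(\log^2I)$ times the nominal one (Theorem 2). A factor of order $\log I$ cannot be avoided.
2. Under (A1), marginals of order $O(\log^3(\log I/\delta))$ reduce the factor to $1+\delta$, uniformly in the decision and the risk level (Theorem 3). This is our main result.
3. If in addition the uncertainty is on the right-hand side and $\mathbb P$ is log-concave, then at this order $Z^k(\epsilon)$ lies between two convex sets whose risk levels differ by the factor $1+\delta$ (Corollary 1).
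4. For Markov random fields of pathwidth $w$, it suffices to multiply the order by $w+1$, while order $w$ can fail even on a tree (Theorems 4 and 5). This gives a dichotomy for minor-closed families of graphs (Corollary 2).

## 2 Optimized Bonferroni approximation of order $k$

### 2.1 Definition

Let $\mathcal F_k$ be the space of finite sums of bounded Borel functions, each depending on at most $k$ blocks. A product of elements of $\mathcal F_j$ and $\mathcal F_k$ lies in $\mathcal F_{j+k}$. Expectations without a subscript refer to $\mathbb P$.

**Definition 1** The *optimized Bonferroni approximation of order $k$* is
$$Z_B^k(\epsilon):=\{x:\ \exists q\in\mathcal F_k\text{ with }q\ge\mathbf 1_{V(x)}\text{ everywhere and }\mathbb Eq\le\epsilon\}.$$

Thus the risk budget is divided among groups of at most $k$ inequalities, and negative shares are allowed. The choice $q=\sum_i\mathbf 1_{V_i(x)}$ gives the optimized Bonferroni approximation of [19] for known marginals,
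$$Z_B(\epsilon)=\Big\{x:\sum_{i\in[I]}\mathbb P(V_i(x))\le\epsilon\Big\}.$$

### 2.2 Comparison of approximation schemes

**Theorem 1** *For every $k\ge1$, $Z_B(\epsilon)\subseteq Z_B^k(\epsilon)\subseteq Z^k(\epsilon)\subseteq Z^0(\epsilon)$.*

*Proof* The first inclusion was just noted. If $q\in\mathcal F_k$ majorizes $\mathbf 1_{V(x)}$ and $\mathbb Q\in\mathcal P_k$, then $\mathbb Q(V(x))\le\mathbb E_{\mathbb Q}q=\mathbb Eq$, which gives the second. The third holds because $\mathbb P\in\mathcal P_k$. □

Assumption (A1) does not improve the worst case of the classical schemes. Any family of events can be realized under (A1) by letting every block be the whole vector of indicators, so the lower bound of [13] still applies to them. Hunter's bound is already weak for a random walk.

**Example 1** Let $\xi_i$ be a random walk with standard normal steps, and let $V_i=\{\xi_i>b\sqrt I\}$ for a fixed $b>0$. The union of these events has probability at most $e^{-b^2/2}$.

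For $i\ge I/2$, the event $0<\xi_i-b\sqrt I\le1$ has probability of order $I^{-1/2}$. On this event, given $\xi_i$, every other $\xi_j$ is normal with mean at most $\xi_i$ and variance at least $1/2$. Hence $\mathbb P(V_i\setminus V_j)\ge c_bI^{-1/2}$ for all $j\ne i$, with $c_b>0$.

Hunter's bound for a rooted spanning tree is
$$\mathbb P(V_{\rm root})+\sum_{i\ne{\rm root}}\mathbb P(V_i\setminus V_{{\rm parent}(i)}).$$
For every choice of the tree, it therefore grows at least like $\sqrt I$. □

### 2.3 Notation

From now on we suppress $x$. The proofs do not use linearity, so we allow $V_i=\{\xi_i\in A_i\}$ for arbitrary Borel sets $A_i$. Put
$$V:=\bigcup_iV_i,\qquad p:=\mathbb P(V),\qquad h:=\lceil\log_2I\rceil,\qquad N:=2^h.$$
We append constant blocks $\xi_0,\xi_{I+1},\dots,\xi_N$ with empty violation events.

For integers $s\le t$, the interval $(s,t]$ is the set $\{s+1,\dots,t\}$. Its *endpoints* are $s$ and $t$, and its *interior points* are the integers strictly between them. The *dyadic intervals of level* $l\in\{0,\dots,h\}$ are the $2^l$ consecutive intervals of length $2^{h-l}$ that partition $(0,N]$.

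## 3 Ambiguity set based on bivariate marginals

We replace the violation indicators by the conditional probability of a present or future violation,
$$M_i:=\mathbb P\Big(\bigcup_{j\ge i}V_j\ \Big|\ \xi_i\Big),\qquad i\in[I].$$
Choose versions that take values in $[0,1]$ and equal $1$ everywhere on $V_i$. Set $M_i:=0$ for $i=0$ and for $i>I$. Under (A1), $(M_i)_{i\ge1}$ is a supermartingale with $\mathbb EM_1=p$.

For $\eta\in(0,1]$, define
$$\widetilde M_i:=\frac{(M_i-1+\eta)_+}{\eta},\qquad W_\eta:=(h+1)\sum_{(s,t]\text{ dyadic}}(\widetilde M_t-\widetilde M_s)^2.$$
Then $W_\eta\in\mathcal F_2$.

**Lemma 1** *Suppose that (A1) holds.*

(i) *Everywhere, $\mathbf 1_V\le W_\eta\le2N(h+1)$. Moreover, $W_\eta=0$ outside $\widetilde V:=\bigcup_i\{M_i>1-\eta\}$.*

(ii) *$\mathbb EW_\eta\le2(h+1)^2\eta^{-2}p$.*

(iii) *For every integer $J\ge0$,*
$$\mathbb P\big(W_\eta>(h+1)^2(3J+1)\eta^{-2}\big)\le2(h+1)2^{-J}p.$$

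*Proof* (i) The interval $(0,i]$ is a disjoint union of at most $h+1$ dyadic intervals, and $\widetilde M_0=0$. The Cauchy–Schwarz inequality gives $W_\eta\ge\widetilde M_i^2$, and $\widetilde M_i=1$ on $V_i$. The upper bound holds because there are fewer than $2N$ dyadic intervals. Outside $\widetilde V$, every $\widetilde M_i$ vanishes.

(ii) Let $T_l$ be the sum of $(M_t-M_s)^2$ over the dyadic intervals of level $l$. Then
$$W_\eta\le(h+1)\eta^{-2}\sum_{l=0}^hT_l.\tag{1}$$
Fix $l$, put $Y_j:=M_{j2^{h-l}}$, and let $\mathcal G_j$ be generated by the blocks up to time $j2^{h-l}$. For $\psi(y):=2y-y^2$ we have
$$(Y_{j+1}-Y_j)^2=\psi(Y_j)-\psi(Y_{j+1})+2(1-Y_j)(Y_{j+1}-Y_j).$$
For $j\ge1$, the last term has nonpositive mean given $\mathcal G_j$. Summing yields
$$\mathbb E\Big[\sum_{i\ge j}(Y_{i+1}-Y_i)^2\ \Big|\ \mathcal G_j\Big]\le\psi(Y_j)\le1,\qquad j\ge1.\tag{2}$$
Therefore $\mathbb ET_l\le\mathbb E[Y_1^2+\psi(Y_1)]=2\mathbb EY_1\le2p$. Together with (1), this proves (ii).

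(iii) Markov's inequality gives $\mathbb P(T_l>1)\le2p$. For $a\ge1$, stop when the partial sum of $T_l$ first exceeds $a$. At that time the partial sum is at most $a+1$. By (2), the remaining sum exceeds $2$ with conditional probability at most $1/2$. Hence
$$\mathbb P(T_l>a+3)\le\tfrac12\,\mathbb P(T_l>a),$$
and so $\mathbb P(T_l>3J+1)\le2p\,2^{-J}$. Now use (1) and a union bound over $l$. □

**Theorem 2** *Under (A1), every $\mathbb Q\in\mathcal P_2$ satisfies*
$$\mathbb Q(V)\le\mathbb EW_1\le2(h+1)^2\,\mathbb P(V).$$

*Proof* Apply parts (i) and (ii) of Lemma 1 with $\eta=1$. □

**Remark 1** This bound uses only $O(I)$ of the bivariate marginals. Its terms are nonnegative. If these marginals of $\mathbb Q$ are merely bounded by $\Gamma$ times those of $\mathbb P$, the bound therefore holds with an additional factor $\Gamma$.

The next example shows that bivariate marginals cannot give a constant factor.

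**Example 2** Attach a bit to each edge of the complete binary tree of height $h$. Number the $I=2^h$ leaves from left to right, and let $\xi_i$ list the bits on the path to leaf $i$. Constraint $i$ requires their sum to be at most $h-1$.

Under $\mathbb P$ the bits are independent and fair. An edge shared by an earlier and a later path also lies on the current path, so (A1) holds. The violation probability $p_h$ satisfies $p_0=1$ and $p_{h+1}=p_h-p_h^2/4$. Thus $1/p_{h+1}\ge1/p_h+1/4$, and $p_h\le4/(h+4)$.

To define $\mathbb Q$, draw independent fair bits for the left edges and one further fair bit $\sigma$. Give each right edge the bit of its left sibling plus $\sigma$, modulo $2$. Two paths contain at most one pair of sibling edges, so $\mathbb Q\in\mathcal P_2$. When $\sigma=1$, some path consists entirely of ones. Hence $\mathbb Q(V)\ge1/2\ge(h+4)\,\mathbb P(V)/8$. □

## 4 Ambiguity set based on higher-order marginals

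We now show that a slowly growing order removes the logarithmic factor.

**Theorem 3** *There is an absolute constant $C$ with the following property. Suppose that (A1) holds, $\delta\in(0,1)$, and*
$$k\ge C\log_2^3(2h/\delta),\qquad h=\lceil\log_2I\rceil.$$
*Then some $q\in\mathcal F_k$ satisfies $q\ge\mathbf 1_V$ everywhere and $\mathbb Eq\le(1+\delta)\mathbb P(V)$. In particular,*
$$\mathbb P(V)\le\sup_{\mathbb Q\in\mathcal P_k}\mathbb Q(V)\le(1+\delta)\,\mathbb P(V).$$

We first approximate the indicator of a union in $L^2(\mathbb P)$ by a function of low order. We then use $W_\eta$ to turn the approximation into a majorant. Since $W_\eta$ is typically polylogarithmic in $I$, an error of a power of $\delta/h$ will be enough.

### 4.1 An orthogonal expansion

In this subsection $X_0,\dots,X_N$ is any Markov chain whose number of steps $N$ is a power of two. We use the following standard consequence of the Markov property.

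**(M)** Given the states at times $0=t_0<\dots<t_j=N$, the segments between consecutive times are conditionally independent. The conditional law of each segment depends only on its two end states.

Let $f_t=f_t(X_{t-1},X_t)$ take values in $[0,1]$. For an interval $v=(s,t]$, define
$$F_v:=\prod_{i\in v}f_i,\qquad\mathbb E_v[\,\cdot\,]:=\mathbb E[\,\cdot\mid X_s,X_t],\qquad B_v:=\mathbb E_vF_v.$$
Choose $B_v$ with values in $[0,1]$, and take $B_v=F_v$ when $v$ has length one. For a dyadic interval $v$ with halves $v'$ and $v''$, put
$$D_v:=B_{v'}B_{v''}-B_v.$$
This is a function of three states, and $|D_v|\le1$. By (M), it has conditional mean zero given all states other than those at the interior points of $v$.

A *pattern* in a dyadic interval $v$ is a possibly empty family $U$ of disjoint dyadic subintervals of $v$, each of length at least two. Let $H_v(U)$ consist of the maximal dyadic subintervals of $v$ that are disjoint from every member of $U$. Define
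$$F_{v,U}:=\prod_{u\in U}D_u\prod_{z\in H_v(U)}B_z.$$
We omit $v$ when $v=(0,N]$. A random variable has *type* $U$ if it equals $\prod_{u\in U}D_u$ times a bounded function of the states at the endpoints of the intervals in $U\cup H(U)$. In particular, $F_U$ has type $U$.

Throughout, $\lambda:=9/8$. Part (iii) of the next lemma is the key estimate, and it does not depend on $N$.

**Lemma 2**

(i) *$F=\sum_UF_U$.*

(ii) *Variables of different types are orthogonal conditionally on $(X_0,X_N)$.*

(iii) *Almost surely, $\sum_U\lambda^{|U|}\,\mathbb E[F_U^2\mid X_0,X_N]\le\sqrt B$.*

*Proof* (i) We use induction on the length of $v$. A pattern in $v$ is either $\{v\}$ or the union of patterns $U'$ in $v'$ and $U''$ in $v''$. If $U'\cup U''$ is nonempty, then $F_{v,U'\cup U''}=F_{v',U'}F_{v'',U''}$. The one remaining term in the expansion of $F_{v'}F_{v''}$ is
$$B_{v'}B_{v''}=F_{v,\emptyset}+F_{v,\{v\}}.$$

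(ii) Let $\overline U$ be the family of dyadic intervals that contain a member of $U$. Its minimal elements form $U$. A variable of type $U$ depends only on $X_0$, $X_N$ and the states at the midpoints of members of $\overline U$.

If $U_1\ne U_2$, then after exchanging the indices if necessary there is $u\in U_1\setminus\overline{U_2}$. No subinterval of $u$ belongs to $\overline{U_2}$. In a product of variables of types $U_1$ and $U_2$, the only factor that involves an interior point of $u$ is therefore $D_u$. Conditioning on all other states gives zero.

(iii) Let $\phi_v:=\sum_U\lambda^{|U|}\mathbb E_vF_{v,U}^2$. We prove $\phi_v\le\sqrt{B_v}$ by induction. For length one, $\phi_v=B_v^2\le\sqrt{B_v}$.

For a longer interval, put $Y:=B_{v'}B_{v''}$, so that $\mathbb E_vY=B_v$. By (M) and the description of patterns in (i),
$$\begin{aligned}
\phi_v&=\mathbb E_v[\phi_{v'}\phi_{v''}-Y^2]+B_v^2+\lambda\big(\mathbb E_vY^2-B_v^2\big)\\
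&\le\mathbb E_v\big[\sqrt Y+Y^2/8\big]-B_v^2/8.
\end{aligned}$$
The function $\sqrt y+y^2/8$ is concave on $[0,1]$, since its second derivative is $(1-y^{-3/2})/4$. Jensen's inequality bounds the last line by $\sqrt{B_v}$. □

Since $F_\emptyset=B$, Lemma 2 gives, for every integer $L\ge1$,
$$\sum_{|U|>L}\mathbb E[F_U^2\mid X_0,X_N]\le\lambda^{-L}(1-B^2).\tag{3}$$

**Lemma 3** *Let $X_0,\dots,X_T$ be a Markov chain with $T\le2^g$, and let $G$ be a product of $T$ factors $f_t(X_{t-1},X_t)\in[0,1]$. For every integer $L\ge1$ there is a sum $\widehat G$ of bounded functions of at most $Lg+2$ states each, such that $|\widehat G|\le2^{gL}$ and*
$$\mathbb E[(G-\widehat G)^2\mid X_0,X_T]\le\lambda^{-L},\qquad\mathbb E[\widehat G^2\mid X_0,X_T]\le\mathbb E[G^2\mid X_0,X_T].$$

*Proof* Extend the chain to $2^g$ steps by repeating $X_T$, with new factors equal to one. Expand $G$ by Lemma 2 and keep the patterns with at most $L$ members. There are at most $2^{gL}$ such patterns, and each term is at most one in absolute value. Each term involves at most $|\overline U|+2\le Lg+2$ states. The two inequalities follow from orthogonality and (3). □

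### 4.2 Reducing the order

Applied to the whole chain, Lemma 3 gives an order proportional to $h$. That factor comes from the products of the $B_z$ in the gaps between members of $U$. Each such product has the form treated in Lemma 3, but for a chain with only $O(h)$ steps. We therefore apply the lemma inside each gap.

**Lemma 4** *Suppose that (A1) holds. Let $L\ge1$ be an integer and $g:=\lceil\log_2(2h)\rceil$. There is $r\in\mathcal F_K$, with $K=3L+(L+1)(Lg+2)$, such that*
$$\mathbb E(\mathbf 1_V-r)^2\le2(L+1)(h+1)^2\lambda^{-L}p,\qquad|1-r|\le N^L(4h)^{L(L+1)}.$$

*Proof* Use Section 4.1 with $X_t=\xi_t$ and $f_t=1-\mathbf 1_{V_t}$. Then $F=1-\mathbf 1_V$ and $\mathbb E(1-B)=p$.

*Step 1: construction.* Let $U$ be a pattern with $j$ members, $1\le j\le L$. Removing its members from $(0,N]$ leaves gaps numbered $0,\dots,j$, some possibly empty. Each gap is partitioned by members of $H(U)$. At most two of these belong to each level $1,\dots,h$, so there are at most $2h$ in the gap.

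Let $G_a$ be the product of the $B_z$ over the members $z$ of $H(U)$ in gap $a$. The states at their endpoints form a Markov chain, so Lemma 3 supplies an approximation $\widehat G_a$. For an empty gap take $G_a=\widehat G_a=1$. Define
$$\widehat F_U:=\prod_{u\in U}D_u\prod_{a=0}^j\widehat G_a,\qquad r:=1-B-\sum_{1\le|U|\le L}\widehat F_U.$$
Then $r\in\mathcal F_K$. There are at most $N^L$ patterns with $|U|\le L$, and $2^g\le4h$. This gives the bound on $|1-r|$.

*Step 2: the error of one pattern.* The difference $F_U-\widehat F_U$ has type $U$. By Lemma 2 and (3),
$$\mathbb E(\mathbf 1_V-r)^2\le2\lambda^{-L}p+\sum_{1\le|U|\le L}\mathbb E(F_U-\widehat F_U)^2.\tag{4}$$
For a fixed $U$, write
$$\prod_aG_a-\prod_a\widehat G_a=\sum_{a=0}^j\Big(\prod_{b<a}\widehat G_b\Big)(G_a-\widehat G_a)\Big(\prod_{b>a}G_b\Big).$$
Condition on $X_0$, $X_N$ and the states at the endpoints of the members of $U$. By (M), the variables $D_u$ and the pairs $(G_a,\widehat G_a)$ become mutually independent. The Cauchy–Schwarz inequality and Lemma 3 give
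$$\mathbb E(F_U-\widehat F_U)^2\le(L+1)\lambda^{-L}\sum_{a=0}^{|U|}e(U,a),\tag{5}$$
where
$$e(U,a):=\mathbb E\Big[\prod_{u\in U}D_u^2\prod_{b\ne a}G_b^2\Big].$$
The quantity $e(U,a)$ is defined in the same way for nonempty patterns of any size.

*Step 3: summation over patterns.* We claim that
$$\sum_{U\ne\emptyset}\sum_{a=0}^{|U|}e(U,a)\le(h^2+2h)\,p.\tag{6}$$
Group the pairs $(U,a)$ according to the members $u_-=(s,t]$ and $u_+=(s',t']$ of $U$ immediately to the left and right of gap $a$. Suppose first that both exist. Within this group, the rest of $U$ consists of an arbitrary pattern in each maximal dyadic subinterval $v$ of $(0,s]$ or of $(t',N]$.

Condition on the states at the endpoints of $u_-$, $u_+$ and all these intervals $v$. By (M), the sum over the group factorizes. Parts (i) and (ii) of Lemma 2, applied within $v$, show that $v$ contributes
$$\sum_{U'}\mathbb E_vF_{v,U'}^2=\mathbb E_vF_v^2=\mathbb E_vF_v.$$
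For $u\in\{u_-,u_+\}$, the contribution $\mathbb E_uD_u^2$ is the conditional variance of a $[0,1]$-valued variable with conditional mean $B_u$. It is thus at most $1-B_u=\mathbb E_u(1-F_u)$.

Using (M) once more, the total of the group is at most
$$\mathbb E\big[F_{(0,s]}(1-F_{u_-})(1-F_{u_+})F_{(t',N]}\big].$$
This is the probability that the first violation occurs in $u_-$ and the last in $u_+$. Every index lies in exactly $h$ dyadic intervals of length at least two. Summing over $u_-$ and $u_+$ therefore gives at most $h^2p$.

If $u_-$ does not exist, the same argument bounds the group by the probability that the last violation occurs in $u_+$. These groups total at most $hp$. The groups without $u_+$ are treated symmetrically. This proves (6), and (4)–(6) prove the lemma. □

### 4.3 Near exactness

*Proof of Theorem 3* Let $\eta:=\delta/10$ and $\ell:=\log_2(2h/\delta)\ge1$. Put $L:=\lceil C_1\ell\rceil$, where the absolute constant $C_1\ge1$ is chosen below. Take $W:=W_\eta$ and $\widetilde V$ from Lemma 1. The maximal inequality for nonnegative supermartingales gives
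$$\widetilde p:=\mathbb P(\widetilde V)\le\frac p{1-\eta}.$$

Each event $\{M_i>1-\eta\}$ depends only on $\xi_i$, so Lemma 4 applies to $\widetilde V$. It gives $r\in\mathcal F_K$ with $\mathbb E(\mathbf 1_{\widetilde V}-r)^2\le\beta^2\widetilde p$ and $|1-r|\le R$, where
$$\beta^2:=2(L+1)(h+1)^2\lambda^{-L},\qquad R:=N^L(4h)^{L(L+1)}.$$
Define
$$q:=(1+\eta)\,r^2+(1+\eta^{-1})\,W(1-r)^2.$$
This function is nonnegative. On $V$ we have $W\ge1$, so the inequality $(1+\eta)a^2+(1+\eta^{-1})b^2\ge(a+b)^2$ gives $q\ge1$. Hence $q\ge\mathbf 1_V$ everywhere. Also $q\in\mathcal F_{2K+2}$, and $K=O(L^2g)=O(\ell^3)$.

It remains to bound $\mathbb Eq$. Set
$$J:=\big\lceil\log_2\big(4N(h+1)^2R^2\eta^{-2}\big)\big\rceil,\qquad\Lambda:=(h+1)^2(3J+1)\eta^{-2}.$$
Then $J=O(L^2h)$ and $\Lambda\beta^2=O(L^3h^5\eta^{-2}\lambda^{-L})$, with implied constants independent of $C_1$. We can therefore choose $C_1$ so that $\Lambda\beta^2\le\eta^2$. In particular, $\beta\le\eta$.

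Since $W$ vanishes outside $\widetilde V$, we have $W(1-r)^2=W(\mathbf 1_{\widetilde V}-r)^2$. Splitting according to whether $W\le\Lambda$, and using parts (i) and (iii) of Lemma 1,
$$\mathbb E[W(1-r)^2]\le\Lambda\beta^2\widetilde p+2N(h+1)R^2\,\mathbb P(W>\Lambda)\le\eta^2(\widetilde p+p).$$
The triangle inequality in $L^2$ gives $\mathbb Er^2\le(1+\eta)^2\widetilde p$. Since $\eta\le1/10$,
$$\mathbb Eq\le\Big(\frac{(1+\eta)^3+2\eta}{1-\eta}+2\eta\Big)p\le(1+10\eta)\,p=(1+\delta)\,p.\qquad\square$$

The order in Theorem 3 does not depend on the sets $A_i$. Hence one order serves all decisions.

**Corollary 1** *Under (A1), $Z^0\big(\epsilon/(2(h+1)^2)\big)\subseteq Z_B^2(\epsilon)$. For $k$ as in Theorem 3 and every $\epsilon\in(0,1)$,*
$$Z^0\Big(\frac\epsilon{1+\delta}\Big)\subseteq Z_B^k(\epsilon)\subseteq Z^k(\epsilon)\subseteq Z^0(\epsilon).$$
*If in addition $\mathbb P$ is log-concave and the vectors $a_i$ do not depend on $x$, then the first and last sets in this display are convex.*

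*Proof* The inclusions follow from Theorems 1–3. Under the additional hypotheses, the set of pairs $(x,\xi)$ satisfying all the inequalities is convex. Prékopa's theorem [16] states that a log-concave measure of the section of a convex set at $x$ is a log-concave function of $x$. Its superlevel sets are thus convex. □

**Example 3** Consider the system $y_t=A_ty_{t-1}+C_tx+\omega_t$ with known $y_0$ and one linear constraint on each $y_t$. Let the reference disturbances $\omega_t$ be independent and log-concave. The random part of the state obeys $\xi_t=A_t\xi_{t-1}+\omega_t$, so it is a Markov chain with a log-concave joint law.

By Corollary 1, the convex nominal constraint at level $\epsilon/(1+\delta)$ is safe at level $\epsilon$ for every process with the same $k$-period marginals. No stability assumption on the matrices $A_t$ is needed. □

**Remark 2** Theorems 2 and 3 are applied to one decision at a time. They also cover decisions that change the transition kernels, such as Markov feedback policies, provided that $\mathcal P_k$ is formed from the resulting chain.

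## 5 Extension: Markov random fields

We now replace the chain by a graph $\mathsf G$ on $[I]$.

**(A2)** Under $\mathbb P$, $\xi_S$ and $\xi_{S'}$ are conditionally independent given $\xi_T$ whenever $T$ separates $S$ from $S'$ in $\mathsf G$.

A *path decomposition* of $\mathsf G$ is a sequence of vertex sets, called bags, such that every vertex and every edge lies in some bag and the bags containing a given vertex are consecutive. The *pathwidth* is the least possible size of the largest bag, minus one.

**Theorem 4** *Suppose that (A2) holds and $\mathsf G$ has pathwidth $w$. Then the conclusions of Theorem 3 hold whenever $k\ge(w+1)\lceil C\log_2^3(2h/\delta)\rceil$.*

*Proof* Take an optimal path decomposition $T_1,T_2,\dots$. After deleting bags that are contained in a neighboring bag, at most $I$ remain. The bag $T_t$ separates the other vertices of earlier bags from the other vertices of later bags. Thus $X_t:=\xi_{T_t}$ is a Markov chain.

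Apply Theorem 3 to this chain and the events $\bigcup_{i\in T_t}V_i$, adding constant states if there are fewer than $I$ bags. A function of $j$ states $X_t$ depends on at most $j(w+1)$ blocks. □

The next theorem shows that linear growth in $w$ is necessary.

**Theorem 5** *There is an absolute constant $C'$ with the following property. For every integer $k\ge1$ and every $\alpha\in(0,1/2]$, there exist a tree of pathwidth at most $k$ with $I\le(2k/\alpha)^{C'k}$ vertices, a distribution $\mathbb P$ satisfying (A2) on this tree, events $V_i=\{\xi_i>0\}$ with scalar blocks, and $\mathbb Q\in\mathcal P_k$ such that*
$$\mathbb P(V)\le2\alpha,\qquad\mathbb Q(V)\ge1-\alpha.$$

*Proof* Put $\rho:=\alpha/k$. Choose a power of two $d=(2k/\alpha)^{O(1)}$ such that
$$2d^{k+1}\exp(-\alpha^2\rho^2d/2)<1.\tag{7}$$
Take the complete $d$-ary tree of height $k$, which has at most $d^{k+1}$ vertices. Its root-to-leaf paths, listed from left to right, form a path decomposition with bags of size $k+1$.

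*Step 1: the reference distribution.* The root is active. An active internal vertex *broadcasts* with probability $\rho$, which activates all its children. Otherwise it *selects* one uniformly random child and activates only that child. The children of an inactive vertex are inactive. An active leaf *fails* with probability $\alpha$.

The block at a vertex records whether the vertex is active and what it did. Encode failure by $1$ and the other states by distinct nonpositive numbers. This branching construction satisfies (A2).

Follow the selections from the root. With probability at least $1-k\rho=1-\alpha$ no broadcast occurs, and then exactly one leaf is active. Hence $\mathbb P(V)\le2\alpha$.

*Step 2: auxiliary signs.* Identify $[d]$ with the field of order $d$, and fix a map $\chi:[d]\to\{-1,1\}$ that takes both values equally often. Let $\pi$ be a uniformly random polynomial of degree at most $k$. For fixed $z\in\{-1,1\}^d$, any $k+1$ of the signs $s_c:=z_c\chi(\pi(c))$ are independent and fair.

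Consider a uniformly random $z$. By Hoeffding's inequality, a union bound over $\pi$, and (7), some $z$ satisfies $|\sum_cs_c|\le\alpha\rho d$ for every $\pi$. Fix this $z$ and let $\nu$ be the law of $s$. For $|t|\le1$,
$$\nu_t:=\Big(1-\frac{t(1-\rho)}{\alpha\rho d}\sum_cs_c\Big)\nu$$
is a probability distribution, and
$$\mathbb E_{\nu_t}[\alpha s_c]=-\frac{t(1-\rho)}{\rho d},\qquad\mathbb E_{\nu_t}\prod_{c\in T}s_c=0\quad\text{if }2\le|T|\le k.\tag{8}$$

*Step 3: the perturbation.* Let $P_j$ be the law under $\mathbb P$ of a subtree of height $j$ with an active root. We define laws $Q_j^t$ on the same subtree for $t\in[-\alpha,1-\alpha]$. Under $Q_0^t$, the leaf fails with probability $\alpha+t$. Under $Q_{j+1}^t$, the root acts as it does under $P_{j+1}$, and its subtrees are drawn as follows.

- If the root selects a child, the subtree of that child has law $Q_j^t$.
- If the root broadcasts, draw $s\sim\nu_t$. Given $s$, the subtrees are independent, and subtree $c$ has law $Q_j^{\alpha s_c}$.

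We claim that, for every set $S$ of at most $k$ vertices, the marginals satisfy
$$(Q_j^t)_S=(P_j)_S+t\,\Delta_{j,S},\tag{9}$$
where the signed measure $\Delta_{j,S}$ does not depend on $t$ and vanishes if $|S|\le j$. This is clear for $j=0$.

For the induction step, let $S_c$ be the part of $S$ in subtree $c$. Let $\mu_c$ be the law of the blocks in $S\setminus S_c$ under $P_{j+1}$ given that the root selects $c$. Let $\mu'_c$ be their law given that the root broadcasts.

The selection of $c$ has probability $(1-\rho)/d$ and changes the conditional marginal by $t\Delta_{j,S_c}\otimes\mu_c$. After a broadcast, given $s$, the marginal on the subtrees is
$$\bigotimes_c\big((P_j)_{S_c}+\alpha s_c\Delta_{j,S_c}\big).$$
At most $k$ of the sets $S_c$ are nonempty. By (8), only the constant and linear terms in $s$ survive averaging. Thus (9) holds at height $j+1$ with
$$\Delta_{j+1,S}=\frac{1-\rho}d\sum_c\Delta_{j,S_c}\otimes(\mu_c-\mu'_c).$$
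Suppose that $|S|\le j+1$. For each $c$, either $|S_c|\le j$, so that $\Delta_{j,S_c}=0$, or $S\setminus S_c$ is empty, so that $\mu_c=\mu'_c$. This proves the claim.

Finally, take $\mathbb Q:=Q_k^{1-\alpha}$. By (9), $\mathbb Q\in\mathcal P_k$. If no broadcast occurs, the selected leaf fails with probability one. Hence $\mathbb Q(V)\ge(1-\rho)^k\ge1-\alpha$. □

For a family $\mathcal C$ of graphs, let $\kappa_{\mathcal C}(I)$ be the least order $k$ that guarantees $\sup_{\mathbb Q\in\mathcal P_k}\mathbb Q(V)\le2\mathbb P(V)$. The guarantee must hold for all events $V_i=\{\xi_i\in A_i\}$ and all $\mathbb P$ satisfying (A2) on a member of $\mathcal C$ with at most $I$ vertices.

**Corollary 2** *Let $\mathcal C$ be closed under taking minors.*

(i) *If $\mathcal C$ omits some forest, then $\kappa_{\mathcal C}(I)=O((\log\log I)^3)$, with a constant depending on $\mathcal C$.*

(ii) *If $\mathcal C$ contains all forests, then $\kappa_{\mathcal C}(I)=\Omega(\log I/\log\log I)$. If it also has bounded treewidth, then $\kappa_{\mathcal C}(I)=(\log I)^{1+o(1)}$.*

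*Proof* Graphs that exclude a fixed forest as a minor have bounded pathwidth [18], so (i) follows from Theorem 4. The lower bound in (ii) follows from Theorem 5 with $\alpha=1/10$. Graphs of bounded treewidth on $I$ vertices have pathwidth $O(\log I)$ [4], so Theorem 4 gives the upper bound in (ii). □

## 6 Conclusion

For a Markovian reference model, marginals of order polynomial in $\log\log I$ and $\log(1/\delta)$ reduce the worst-case violation probability to $1+\delta$ times the nominal one. For Markov random fields on minor-closed families of graphs, an order polynomial in $\log\log I$ suffices exactly when the pathwidth is bounded.

These results concern how much marginal information is needed. We have not optimized the constants, and we do not claim that $Z_B^k(\epsilon)$ is itself convex or computable in polynomial time. Two questions remain open. The worst factor for bivariate marginals lies between the orders $\log I$ and $\log^2I$. We also do not know whether an order depending only on $\delta$ suffices under (A1), although Example 2 rules out order two.

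## References

1. Barbosa, F.M., Löfberg, J.: Stochastic model predictive control with online risk allocation and feedback gain selection. arXiv:2604.04602 (2026)
2. Bazzi, L.M.J.: Polylogarithmic independence can fool DNF formulas. SIAM J. Comput. **38**, 2220–2272 (2009)
3. Benjamini, I., Pemantle, R., Peres, Y.: Martin capacity for Markov chains. Ann. Probab. **23**, 1332–1346 (1995)
4. Bodlaender, H.L.: A partial $k$-arboretum of graphs with bounded treewidth. Theor. Comput. Sci. **209**, 1–45 (1998)
5. Bogdanov, A., Dinesh, K., Filmus, Y., Ishai, Y., Kaplan, A., Srinivasan, A.: Bounded indistinguishability for simple sources. In: Innovations in Theoretical Computer Science (2022)
6. Efron, B., Stein, C.: The jackknife estimate of variance. Ann. Stat. **9**, 586–596 (1981)
7. Even, G., Goldreich, O., Luby, M., Nisan, N., Veličković, B.: Efficient approximation of product distributions. Random Struct. Algorithms **13**, 1–16 (1998)
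8. Hailperin, T.: Best possible inequalities for the probability of a logical function of events. Am. Math. Mon. **72**, 343–359 (1965)
9. Hunter, D.: An upper bound for the probability of a union. J. Appl. Probab. **13**, 597–603 (1976)
10. Kashin, B.S., Saakyan, A.A.: Orthogonal Series. American Mathematical Society, Providence (1989)
11. Klivans, A.R., Stavropoulos, K., Vasilyan, A.: Sandwiching polynomials for geometric concepts with low intrinsic dimension. arXiv:2602.24178 (2026)
12. Linial, N., Mansour, Y., Nisan, N.: Constant depth circuits, Fourier transform, and learnability. J. ACM **40**, 607–620 (1993)
13. Linial, N., Nisan, N.: Approximate inclusion-exclusion. Combinatorica **10**, 349–365 (1990)
14. Nemirovski, A., Shapiro, A.: Convex approximations of chance constrained programs. SIAM J. Optim. **17**, 969–996 (2006)
15. Ono, M., Williams, B.C.: Iterative risk allocation: a new approach to robust model predictive control with a joint chance constraint. In: IEEE Conference on Decision and Control (2008)
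16. Prékopa, A.: Stochastic Programming. Kluwer, Dordrecht (1995)
17. Ramachandra, A., Natarajan, K.: Tight probability bounds with pairwise independence. SIAM J. Discrete Math. **37** (2023). arXiv:2006.00516
18. Robertson, N., Seymour, P.D.: Graph minors. I. Excluding a forest. J. Comb. Theory Ser. B **35**, 39–61 (1983)
19. Xie, W., Ahmed, S., Jiang, R.: Optimized Bonferroni approximations of distributionally robust joint chance constraints. Math. Program. **191**, 79–112 (2022)
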